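\documentclass{article}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{assumptionM}{Assumption M}
\newtheorem*{assumptionS}{Assumption S}
\newtheorem*{assumptionI}{Assumption I}
\newtheorem*{assumptionH}{Assumption H}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=\roman*)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
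\newcommand{\jx}{\langle\xi\rangle}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Lower Bounds for Conditioning Isotropic Gaussian Fields on a Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence rates for an observed Gaussian random variable $Y$ carry over to the conditional covariance of a second variable $X$ if $\Ex(X|Y)=MY$ for a bounded operator $M$. We examine this principle for a jointly stationary and isotropic pair of continuous fields in dimension $d\ge2$, where $Y$ is observed on a ball and the conditional variance of $X$ is not constant on a connected target region. We show that $M$ then does not exist, and that the inequality which transfers the rates fails, for all standard separable H\"older, Sobolev, and Besov spaces of functions carrying $Y$. Moreover, the error of the conditional covariance after $n$ arbitrary point measurements is at least $cn^{-2/(d-1)}$, however smooth the fields are. If the kernel of $Y$ is of Sobolev type, the bound improves to $cn^{-1/(d-1)}$, and to $cn^{-1/d}$ for points chosen by the $P$-greedy algorithm. The last two orders are exact for the extrapolation of Mat\'ern fields of smoothness $\nu>1$, although the conditional covariance of $Y$ itself decays like $n^{-2\nu/d}$.
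\end{abstract}

\section{Introduction}\label{sec:intro}

A Gaussian field is usually measured inside some region, while predictions are often wanted beyond it. The path $Y$ on the region is an infinite-dimensional observation, so the conditional distribution of a target $X$ given $Y$ has to be approximated from finitely many linear measurements $Y_n=(f_1'(Y),\dots,f_n'(Y))$. Such approximations converge under very general conditions \cite{Steinwart}.

Winkle, Steinwart, and Haasdonk \cite{WSH} quantified this convergence. Their Assumption~M asks for a bounded linear operator with $MY=\Ex(X|Y)$, and under it they prove
\begin{align}\label{eq:source}
\|\cov(X|Y_n)-\cov(X|Y)\|\le\|M\|^2\,\|\cov(Y|Y_n)\|,
\end{align}
see \cite[Theorem 3.7]{WSH}. The $P$-greedy algorithm makes the right-hand side decay at every polynomial rate that linear measurements can attain \cite{DPW,SH,NPU}. For a Mat\'ern field of smoothness $\nu$ in $\R^d$ this rate is $n^{-2\nu/d}$. Under Assumption~M the left-hand side inherits it \cite[Corollary 3.8]{WSH}.

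This raises three questions. Does Assumption~M typically hold? Can it be arranged by placing $Y$ in a suitable classical function space? Do the rates survive without it? LaGatta \cite{LaGatta} studied the corresponding boundedness condition for noiseless observations and asserted that all stationary fields satisfy it in the supremum norm. Winkle \cite{Winkle} recently located the error in that argument and refuted the assertion with the Gaussian covariance on an interval, for which conditioning is analytic continuation. A further counterexample, \cite[Example 4.3]{WSH}, rests on a mismatch between two norms and disappears when one of them is changed.

We answer all three questions negatively for stationary isotropic fields in dimension $d\ge2$ that are observed on a ball. If \eqref{eq:source} holds with any constant in place of $\|M\|^2$, for any of the classical spaces in Definition \ref{def:order}, then the conditional variance is constant on the connected target region (Theorem \ref{thm:rigid}). For the supremum norm and a continuously differentiable covariance function, this needs neither isotropy nor a ball nor $d\ge2$.

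If the conditional variance is not constant, then for isotropic fields on a ball the convergence from point measurements saturates at a rate that does not depend on the smoothness (Theorems \ref{thm:universal} and \ref{thm:sobolev}). For the extrapolation of a Mat\'ern field with $\nu>1$ from a ball, Theorem \ref{thm:matern} gives the following orders for the left-hand side of \eqref{eq:source}.
\begin{center}
\begin{tabular}{l c}
\hline
Measurements & Error\\
\hline
$n$ points selected by $P$-greedy & $\asymp n^{-1/d}$\\
the best $n$ points & $\asymp n^{-1/(d-1)}$\\
the best $n$ linear functionals & $O(n^{-2\nu/d})$\\
\hline
\end{tabular}
\end{center}
Thus the greedy points are not optimal, and no other way of selecting points restores the rate of $Y$.

All lower bounds start from an elementary form of Hadamard's domain variation. A shift of the observation window by $h$ changes the conditional variance of a smoothed target by an amount of order $h$. Hence the boundary layer of width $h$ explains a variance of at least $ch$, regardless of smoothness. For $d\ge2$ a bounded functional of the path cannot put that much weight on the layer, and $n$ points cannot collect it once $h$ is small.

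The closest earlier results on rates concern surface splines. Johnson \cite{Johnson98,Johnson01} showed that the boundary limits their $L^2$-approximation order, measured by the fill distance, to $m+1/2$ in place of $2m$. Hangelbroek \cite{Hangelbroek} recovered the full order for thin plate splines on the disc by adding centers near the boundary. Our bound for $P$-greedy reflects the same half order, and our optimal designs use the same idea of refinement. Recent work on superconvergence and saturation of kernel interpolation can be found in \cite{KSW,Wenzel}. To our knowledge, the general failure of \eqref{eq:source} and the bounds for arbitrary designs are new.

Section \ref{sec:prelim} fixes the setting, and Section \ref{sec:results} states the results. Section \ref{sec:examples} illustrates them and shows why the hypotheses are needed. Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:additional} discusses noisy observations.

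\section{Preliminaries}\label{sec:prelim}

We write $B$ for the closed unit ball of $\R^d$ and $\jx:=(1+|\xi|^2)^{1/2}$. Positive constants $c,C$ may depend on the fields, the domains, the spaces, and the greedy parameter $\gamma$. They never depend on $n$, $h$, or the measurements.

\subsection{The Transfer Inequality}

Let $X,Y$ be centered and jointly Gaussian with values in separable Banach spaces $E,F$, and let $Z:=\Ex(X|Y)$. As in \cite{WSH}, $G_Y$ is the $L^2$-closure of $\{f'(Y):f'\in F'\}$, and $W_Y:=\{\Ex(gY):g\in G_Y\}$. The operator $M_W:W_Y\to E$ maps $\Ex(gY)$ to $\Ex(gZ)$.

\begin{assumptionM}
There is a bounded linear $M:F\to E$ with $MY=Z$ almost surely.
\end{assumptionM}

For finitely many measurements $Y_n$, let $G_n\subseteq G_Y$ be their span. Gaussian conditioning is an orthogonal projection, and the norm of a covariance operator is the supremum of its quadratic form on the dual unit ball. Therefore
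\begin{equation}\label{eq:dist}
\begin{aligned}
\|\cov(X|Y_n)-\cov(X|Y)\|&=\sup_{\|e'\|\le1}\dist(e'(Z),G_n)^2,\\
\|\cov(Y|Y_n)\|&=\sup_{\|f'\|\le1}\dist(f'(Y),G_n)^2.
\end{aligned}
\end{equation}
We say that the \emph{transfer inequality} holds if there is a $C_0<\infty$ such that all finite families of measurements satisfy
\begin{align}\label{eq:transfer}
\|\cov(X|Y_n)-\cov(X|Y)\|\le C_0^2\,\|\cov(Y|Y_n)\|.
\end{align}

\subsection{Stationary Fields}

\begin{assumptionS}
The real fields $(\X_x)_{x\in\R^d}$ and $(\Y_x)_{x\in\R^d}$ are centered, jointly Gaussian, jointly stationary, and have continuous paths. The non-empty compact set $S\subset\R^d$ is the closure of its interior, and $T$ is the closure of a non-empty, bounded, connected open set $U$. We set $X:=\X|_T$, $Y:=\Y|_S$, $E:=C(T)$, and, unless stated otherwise, $F:=C(S)$.
\end{assumptionS}

Let $\chi_x(\xi):=\ee^{\ii x\cdot\xi}$. The covariance function of $\Y$ is $k(x)=\int\chi_x\dd\rho$, where $\rho$ is the spectral measure. We use two further assumptions.

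\begin{assumptionI}
Assumption S holds with $d\ge2$ and $S=B$, and the law of $(\X,\Y)$ is invariant under the orthogonal group $\mathrm O(d)$.
\end{assumptionI}

\begin{assumptionH}
For some $s>d/2$, the measure $\rho$ has a density between $c\jx^{-2s}$ and $C\jx^{-2s}$. We write $\nu:=s-d/2$.
\end{assumptionH}

The map $\Y_x\mapsto\chi_x$ identifies the complexified Gaussian Hilbert space of $\Y$ with $L^2(\rho)$. For functions of $\xi$, unlabelled norms and inner products are those of $L^2(\rho)$. For closed $A\subset\R^d$, let $\cG(A)$ be the closed span of $\{\chi_y:y\in A\}$, and let $P_A$ be the orthogonal projection onto it.

Let $a\in L^2(\rho)$ correspond to $\Ex(\X_0|\Y)$. By stationarity, $a\chi_x$ corresponds to $\Ex(\X_x|\Y)$. Under Assumption I both $\rho$ and $a$ are radial. The conditional variance is
\begin{align*}
V(x):=\operatorname{var}(\X_x|Y)=\Ex\X_0^2-\|P_S(a\chi_x)\|^2.
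\end{align*}
If only the values on a closed set $A\subseteq S$ are used, the error is
\begin{align*}
\eps(A):=\bigl\|\cov\bigl(X\bigm|\Y|_A\bigr)-\cov(X|Y)\bigr\|=\max_{x\in T}\dist\bigl(P_S(a\chi_x),\cG(A)\bigr)^2.
\end{align*}
Here Minkowski's inequality reduces the supremum over the unit ball of $C(T)'$ to point evaluations.

\subsection{Spaces for the Observation}

Let $D_zu:=u(\cdot+z)-u$.

\begin{definition}\label{def:order}
Let $F$ be a Banach space that is continuously embedded in $L^1(B)$ and contains $C^\infty(B)$ as a dense subspace. We say that $F$ has \emph{order} $r\ge0$ if, for some integer $N>r$,
\begin{align}
\|u\|_F&\le C\|u\|_{C(B)}^{1-r/N}\|u\|_{C^N(B)}^{r/N},&&u\in C^\infty(B),\label{eq:F1}\\
\|D_z^Nu\|_{L^1(B/2)}&\le C|z|^r\|u\|_F,&&u\in F,\ |z|\le1/(2N).\label{eq:F2}
\end{align}
\end{definition}

The standard interpolation inequalities show that this covers $C^m(B)$ for $m\ge0$, and $W^{r,p}(B)$ for $r\ge0$ and $1\le p<\infty$. It also covers the closure of $C^\infty(B)$ in every H\"older space and in every Besov space $B^r_{p,q}(B)$ with $r>0$ and $p,q\ge1$.

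Whenever we use such a space, we assume that $(X,Y)$ is Gaussian in $E\times F$. The space $G_Y$ still corresponds to $\cG(B)$. Indeed, $g\perp G_Y$ means $\Ex(gY)=0$ in $F$, which holds if and only if $\Ex(g\Y_y)=0$ for all $y\in B$.

\subsection{$P$-Greedy}

Fix $\gamma\in(0,1]$ and let $A_0:=\emptyset$. The weak $P$-greedy algorithm forms $A_{n+1}:=A_n\cup\{y_{n+1}\}$ with a point $y_{n+1}\in S$ such that
\begin{align*}
\dist(\chi_{y_{n+1}},\cG(A_n))\ge\gamma\sigma_n,\qquad\sigma_n:=\max_{y\in S}\dist(\chi_y,\cG(A_n)).
\end{align*}
For $F=C(S)$ we have $\sigma_n^2=\|\cov(Y|Y_n)\|$. Hence every such sequence is also a run of the algorithm in \cite{WSH}, which searches the whole unit ball of $F'$.

\section{Main Results}\label{sec:results}

We first record a converse of \eqref{eq:source}. It shows that a different proof cannot remove the boundedness of $M_W$ from that inequality.

\begin{theorem}\label{thm:converse}
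Let $X,Y$ be centered and jointly Gaussian in separable Banach spaces $E,F$, and let $C_0\ge0$. The following are equivalent.
\begin{enumerate}
\item Inequality \eqref{eq:transfer} holds for all finite families of measurements.
\item $\|M_Ww\|_E\le C_0\|w\|_F$ for all $w\in W_Y$.
\item For each $e'\in E'$ there is an $f'\in F'$ with $\|f'\|\le C_0\|e'\|$ and $e'(Z)=f'(Y)$ almost surely.
\end{enumerate}
\end{theorem}

Assumption M implies \emph{iii)} with $C_0=\|M\|$. Conversely, \emph{ii)} implies Assumption M if $W_Y$ is dense in $F$, see \cite[Lemma 3.4]{WSH}. The next theorem shows how restrictive these conditions are.

\begin{theorem}\label{thm:rigid}
Suppose that one of the following holds.
\begin{enumerate}
\item Assumption S is satisfied, $F=C(S)$, and $k\in C^1(\R^d)$.
\item Assumption I is satisfied and $F$ has some order $r\ge0$.
\end{enumerate}
If the transfer inequality holds, in particular if Assumption M holds, then $V$ is constant on $T$.
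\end{theorem}

Part \emph{ii)} requires no density and no regularity of $\rho$. The proof uses only the functionals $e'(X)=\int\varphi(x)\X_x\dd x$ with $\varphi\in C_c^\infty(U)$. The conclusion therefore persists if $C(T)$ is replaced by any space on which these functionals are continuous. Boundedness can be enforced by norms that are built from $M_W$ itself, as in \cite[Theorem 3.5]{WSH}. Theorem \ref{thm:rigid} shows that the classical norms cannot play this role.

For noiseless extrapolation, the case of a constant variance can be excluded as well.

\begin{corollary}\label{cor:noiseless}
Let $\X=\Y$, and let $T$ meet both $S$ and its complement. The transfer inequality and Assumption M fail
\begin{enumerate}
\item in case i) of Theorem \ref{thm:rigid}, if $\supp\rho$ has positive Lebesgue measure;
\item in case ii) of Theorem \ref{thm:rigid}, if $k$ is not constant.
\end{enumerate}
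\end{corollary}

The counterexample of \cite{Winkle} is a special case of \emph{i)}. By \emph{ii)}, every non-constant isotropic field in dimension $d\ge2$ is a counterexample to \cite[Corollary 5]{LaGatta}.

The failure of \eqref{eq:transfer} does not by itself prevent well-chosen measurements from converging quickly. For point measurements this is excluded by the following theorem.

\begin{theorem}\label{thm:universal}
Let Assumption I hold, and let $V$ be non-constant on $T$. There is a $c>0$ such that
\begin{align*}
\eps(A)\ge c\,n^{-2/(d-1)}
\end{align*}
for all $n\ge1$ and all closed sets $A$ that lie in the convex hull of $n$ points of $B$.
\end{theorem}

For kernels of Sobolev type, the exponent for point designs can be halved.

\begin{theorem}\label{thm:sobolev}
Let Assumptions I and H hold, and let $V$ be non-constant on $T$. There are $c>0$ and $c_0\in(0,1)$ with the following property. Let $n\ge1$ and $h:=c_0n^{-1/(d-1)}$. If $A\subseteq B$ is closed and $A\setminus(1-h)B$ can be covered by $n$ balls of radius $h$, then
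\begin{align*}
\eps(A)\ge c\,n^{-1/(d-1)}.
\end{align*}
In particular, this holds for every set of $n$ points in $B$.
\end{theorem}

The bound thus remains valid if all existing derivatives are measured at the $n$ points and the entire path on $(1-h)B$ is known. Greedy points are well separated, which costs more.

\begin{corollary}\label{cor:greedy}
Under the assumptions of Theorem \ref{thm:sobolev}, every weak $P$-greedy sequence satisfies $\eps(A_n)\ge c\,n^{-1/d}$ for all $n\ge1$.
\end{corollary}

None of these three exponents can be improved.

\begin{theorem}\label{thm:matern}
Let Assumption I hold with $B\subsetneq T$, where $\X=\Y$ is the Mat\'ern field with spectral density $\jx^{-2s}$ and $\nu=s-d/2>1$. Then the following hold for $n\ge1$.
\begin{enumerate}
\item Every weak $P$-greedy sequence satisfies $\eps(A_n)\asymp n^{-1/d}$, whereas $\|\cov(Y|Y_n)\|\asymp n^{-2\nu/d}$.
\item The infimum of $\eps(A)$ over all sets of $n$ points in $B$ is $\asymp n^{-1/(d-1)}$.
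\item The infimum of $\eps(A)$ over all convex hulls of $n$ points in $B$ is $\asymp n^{-2/(d-1)}$.
\item There are $n$ functionals in $C(B)'$ with $\|\cov(X|Y_n)-\cov(X|Y)\|\le Cn^{-2\nu/d}$.
\end{enumerate}
\end{theorem}

When the target is $Y$ itself, point values attain the same polynomial rates as general functionals \cite[Corollary 3.8]{WSH}. Parts \emph{ii)} and \emph{iv)} show that an arbitrarily small enlargement of the target region opens a gap between the two exponents, and that this gap grows without bound with $\nu$.

\begin{remark}\label{rem:open}
The sharpness of Theorem \ref{thm:universal} refers to observing the whole convex hull. We do not know whether $n$ points alone can beat $n^{-1/(d-1)}$ for some field that violates Assumption H. Our bounds on rates use the symmetry of the ball, and we make no claim about other domains. Finally, Corollary \ref{cor:greedy} does not cover weak greedy runs that select functionals other than point evaluations.
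\end{remark}

\section{Examples}\label{sec:examples}

In this section $\X=\Y$. The first two examples apply the results with $S=B\subsetneq T$.

\begin{example}
For the planar Mat\'ern field with $\nu=5/2$, the $P$-greedy algorithm reduces the variance inside the disc like $n^{-5/2}$. The conditional covariance on $T$ converges like $n^{-1/2}$, and optimally placed points give $n^{-1}$. Rough fields do not escape Corollary \ref{cor:noiseless} either. For instance, Assumption M fails for $k(x)=\ee^{-|x|}$ in every dimension $d\ge2$.
\end{example}

\begin{example}
Let $d\ge2$, and let $\rho$ have the density $\exp(-|\xi|^{1/2})$. The reproducing kernel Hilbert space embeds into every Sobolev space. By Lemma \ref{lem:sobolev} \emph{iii)}, $\|\cov(Y|Y_n)\|$ therefore decays faster than any power of $n$ for evenly spread points. On the other hand, this space contains non-zero functions with arbitrarily small support \cite{Ingham}. Hence $V>0$ outside $B$, while $V=0$ on $B$. By Theorem \ref{thm:universal}, no point design gives an error below $cn^{-2/(d-1)}$ on $T$.
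\end{example}

The next two examples show that neither $d\ge2$ nor isotropy can be dropped from Assumption I.

\begin{example}
Let $d=1$, $S=[-1,1]$, and $T=[-2,2]$, and consider the Mat\'ern process with an integer $s\ge1$. The vector of its derivatives of order less than $s$ is a Markov process. Hence, for $|x|>1$, $Z_x$ is a linear combination of these derivatives at the nearer endpoint, with coefficients that are continuous in $x$. Assumption M thus holds with $F=C^{s-1}(S)$, although $V$ is not constant. For $s\ge2$ it fails with $F=C(S)$ by Corollary \ref{cor:noiseless} \emph{i)}. On the line, a change of the classical space can therefore help.
\end{example}

\begin{example}
Let $d\ge2$, $S=B$, $k(x)=\ee^{-|x_1|}$, and $T\subset\{x_1\ge1\}$. The Markov property gives $Z_x=\ee^{1-x_1}\Y_{(1,0,\dots,0)}$ and $V(x)=1-\ee^{2(1-x_1)}$. Thus $V$ is not constant, Assumption M holds, and a single point gives $\eps(A)=0$.
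\end{example}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
\emph{i)} $\Rightarrow$ \emph{ii)}. Let $g\in G_Y$ be a unit vector and $w:=\Ex(gY)$, so that $f'(w)=\langle f'(Y),g\rangle$. A dense subspace meets a closed hyperplane in a dense subspace of that hyperplane. Since $G_Y$ is separable, we can choose measurements whose spans $G_n$ increase to a dense subspace of $G_Y\cap g^\perp$. Then $\dist(f'(Y),G_n)$ decreases to $|f'(w)|$.

The set $\{f'(Y):\|f'\|\le1\}$ is compact in $L^2$, by weak-$*$ sequential compactness and dominated convergence. Dini's theorem and \eqref{eq:dist} thus give $\|\cov(Y|Y_n)\|\to\|w\|_F^2$. On the other hand,
\begin{align*}
\dist(e'(Z),G_n)\ge|\langle e'(Z),g\rangle|=|e'(M_Ww)|.
\end{align*}
So the left-hand side of \eqref{eq:transfer} is at least $\|M_Ww\|_E^2$ for every $n$.

\emph{ii)} $\Rightarrow$ \emph{iii)}. Extend $e'\circ M_W$ to $f'\in F'$ by the Hahn--Banach theorem. The elements $f'(Y)$ and $e'(Z)$ of $G_Y$ have the same inner product with every $g\in G_Y$, so they coincide.

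\emph{iii)} $\Rightarrow$ \emph{i)} follows from \eqref{eq:dist}.
\end{proof}

For a compactly supported distribution $\lambda$ we write $\hat\lambda(\xi):=\lambda(\chi_\xi)$, and we use the same convention for the Fourier transform of functions. We set $\psi_\delta:=\delta^{-d}\psi(\cdot/\delta)$.

\begin{lemma}\label{lem:basic}
Let $A\subset\R^d$ be compact.
\begin{enumerate}
\item If $\lambda$ is a finite measure on $A$, then $\hat\lambda\in\cG(A)$. The same holds if $\lambda$ is a distribution supported in the interior of $A$ and $\hat\lambda\in L^2(\rho)$.
\item For every integer $N\ge1$ there is a $C$ such that, for all $w\in L^2(\rho)$ and $R>0$,
\begin{align*}
\int_{|\xi|\ge R}|w|^2\dd\rho\le C\sup_{|z|\le1/R}\|(\chi_z-1)^Nw\|^2.
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{i)} For a measure, $\hat\lambda$ is the Bochner integral $\int\chi_y\dd\lambda(y)$. For a distribution, apply this to $\lambda*\psi_\delta$, where $\psi$ is a smooth probability density supported in $B$. The transforms $\hat\lambda\,\hat\psi(\delta\,\cdot)$ tend to $\hat\lambda$ in $L^2(\rho)$ by dominated convergence.

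\emph{ii)} For $|\xi|\ge R$, the mean of $|\ee^{\ii z\cdot\xi}-1|^{2N}$ over $|z|\le1/R$ is bounded below by a positive constant that depends only on $d$ and $N$.
\end{proof}

The next lemma turns a non-constant variance into a non-zero derivative with respect to shifts.

\begin{lemma}\label{lem:shift}
Let Assumption S hold, and let $V$ be non-constant on $T$. Then there are a probability density $\varphi\in C_c^\infty(U)$ and a unit vector $b\in\R^d$ such that $\phi=a\hat\varphi$ satisfies
\begin{align}\label{eq:flux}
\re\langle\ii(b\cdot\xi)\phi,P_S\phi\rangle<0.
\end{align}
\end{lemma}

\begin{proof}
With $\psi$ as above, set $\Phi_\delta(x):=\|P_S(a\widehat{\psi_\delta}\chi_x)\|^2$. Since $\|a(\widehat{\psi_\delta}-1)\|\to0$, these functions converge uniformly to $\Ex\X_0^2-V$. The rapid decay of $\widehat{\psi_\delta}$ shows that $\Phi_\delta$ is continuously differentiable. Its derivative at $x$ in direction $b$ is twice the left-hand side of \eqref{eq:flux} for $\varphi=\psi_\delta(\cdot-x)$.

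As $V$ is continuous, some path in $U$ joins two points with different values of $V$. For small $\delta$, the closed $\delta$-neighborhood of this path lies in $U$, and $\Phi_\delta$ is not constant along the path. We choose $x$ on the path and $b$ with $\partial_b\Phi_\delta(x)<0$.
\end{proof}

As usual for isotropic fields \cite{Yadrenko}, we expand in spherical harmonics. Let $\sigma$ be the uniform probability measure on the unit sphere, and let $\cP_\ell\subset L^2(\sigma)$ consist of the restrictions of polynomials of degree at most $\ell$. We fix an orthonormal basis $p_1,\dots,p_{d_\ell}$ of $\cP_\ell$ consisting of real homogeneous harmonic polynomials, with degrees $\ell_i$. Since $\sum_ip_i^2=d_\ell$ on the sphere, we have $\|p\|_\infty^2\le d_\ell\|p\|_{L^2(\sigma)}^2$ on $\cP_\ell$. Consequently,
\begin{align}\label{eq:norming}
\int_\Theta|p|^2\dd\sigma\ge\frac12\int|p|^2\dd\sigma\qquad\text{if }p\in\cP_\ell\text{ and }\sigma(\Theta)\ge1-\frac1{2d_\ell}.
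\end{align}

For a function $u$ on $\R^d$, we define $Q_\ell u$ by projecting $\theta\mapsto u(t\theta)$ orthogonally onto $\cP_\ell$ for every $t\ge0$. The spaces of spherical harmonics are irreducible and mutually inequivalent under $\mathrm O(d)$. The projection formula for compact groups therefore gives
\begin{align*}
Q_\ell u=\int_{\mathrm O(d)}q_\ell(O)\,u(O\,\cdot)\dd O,
\end{align*}
where $\mathrm dO$ is the Haar probability measure and $q_\ell(O)=q_\ell(O^{-1})$ is a real linear combination of characters. Hence $Q_\ell$ acts on smooth functions and on distributions, and it commutes with the Fourier transform and with multiplication by radial functions. Under Assumption I it is an orthogonal projection on $L^2(\rho)$ that commutes with every $P_{RB}$ and tends strongly to the identity as $\ell\to\infty$.

\begin{lemma}\label{lem:layer}
Let Assumption I hold, let $V$ be non-constant on $T$, and let $\varphi$ be as in Lemma \ref{lem:shift}. There is an $\ell$ such that $g:=Q_\ell P_B(a\hat\varphi)$ has the following properties.
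\begin{enumerate}
\item $\dist\bigl(g,\cG((1-h)B)\bigr)^2\ge ch$ for all $0<h<1$.
\item There are $O_1,\dots,O_J\in\mathrm O(d)$ such that every closed $A\subseteq B$ satisfies
\begin{align*}
\dist(g,\cG(A^*))^2\le C\eps(A),\qquad\text{where }A^*:=O_1A\cup\dots\cup O_JA.
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{i)} Since $Q_\ell$ commutes with multiplication by $\jx$, we have $\jx Q_\ell(a\hat\varphi)\to\jx a\hat\varphi$ in $L^2(\rho)$. For large $\ell$, inequality \eqref{eq:flux} thus also holds for $\phi:=Q_\ell(a\hat\varphi)$. Note that $g=P_B\phi$.

We have $(1-h)B\subseteq B-hb$, and multiplication by $\chi_{hb}$ is a unitary operator that maps $\cG(B-hb)$ onto $\cG(B)$. Therefore
\begin{align*}
\|P_{(1-h)B}\phi\|^2\le\|P_B(\chi_{hb}\phi)\|^2=\|g\|^2+2h\re\langle\ii(b\cdot\xi)\phi,g\rangle+o(h).
\end{align*}
The squared distance in \emph{i)} equals $\|g\|^2-\|P_{(1-h)B}\phi\|^2$. This proves the bound for small $h$, and monotonicity in $h$ gives the rest.

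\emph{ii)} Since $a$ is radial, $g=\int(Q_\ell\varphi)(x)P_B(a\chi_x)\dd x$. The compact support of $Q_\ell\varphi$ is covered by the open sets $OU$, and hence by finitely many sets $O_jU$. For $x\in O_jU$, isotropy gives $\dist(P_B(a\chi_x),\cG(O_jA))^2\le\eps(A)$. Minkowski's inequality yields the claim with $C=\|Q_\ell\varphi\|_{L^1}^2$.
\end{proof}

\begin{lemma}\label{lem:order}
In case ii) of Theorem \ref{thm:rigid} the following hold.
\begin{enumerate}
\item $\rho(\{|\xi|\ge R\})=o(R^{-2r})$ as $R\to\infty$.
\item For $f'\in F'$, the formula $\mu(u):=f'(u|_B)$ defines a distribution supported in $B$, and $f'(Y)$ corresponds to $\hat\mu\in L^2(\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{i)} For smooth $u$ we have $|z|^{-r}\|D_z^Nu\|_{L^1(B/2)}\to0$ as $z\to0$, because $N>r$. By density and \eqref{eq:F2}, this holds for all $u\in F$. Dominated convergence gives $\Ex\|D_z^NY\|_{L^1(B/2)}=o(|z|^r)$. As $\Y$ is stationary and Gaussian, this expectation is a constant multiple of $\|(\chi_z-1)^N\|$. Now apply Lemma \ref{lem:basic} \emph{ii)} with $w=1$.

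\emph{ii)} By \eqref{eq:F1}, $|\mu(u)|\le C\|u\|_{C^N(B)}$. Let $w\in L^2(\rho)$ have compact support, and let $W$ be the corresponding complex random variable. Then $\Ex(\overline WY)$ is the function $y\mapsto\int\ee^{\ii y\cdot\xi}\overline{w(\xi)}\dd\rho(\xi)$, and this integral converges in $C^N(B)$. Applying $f'$ gives $\Ex(\overline Wf'(Y))=\int\hat\mu\,\overline w\dd\rho$. Since $w$ is arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
Suppose that the transfer inequality holds and that $V$ is not constant on $T$. Take $\varphi$ and $b$ from Lemma \ref{lem:shift}. By Theorem \ref{thm:converse} there is an $f'\in F'$ such that $f'(Y)$ corresponds to $P_S(a\hat\varphi)$.

\emph{i)} Here $f'$ is a finite signed measure $\mu$ on $S$, and $P_S\phi=\hat\mu$ for $\phi:=a\hat\varphi$. The smooth function $u(y):=\langle\phi,\chi_y\rangle$ satisfies
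\begin{align*}
u(y)=\langle\hat\mu,\chi_y\rangle=\int k(z-y)\dd\mu(z),\qquad y\in S.
\end{align*}
Both sides are continuously differentiable on $\R^d$. Their gradients agree in the interior of $S$, and hence on $S$. Since $\partial_bk$ is odd, we obtain
\begin{align*}
\langle\ii(b\cdot\xi)\phi,P_S\phi\rangle=-\int\partial_bu\dd\mu=\iint(\partial_bk)(z-y)\dd\mu(z)\dd\mu(y)=0.
\end{align*}
This contradicts \eqref{eq:flux}.

\emph{ii)} Let $\mu$ be the distribution from Lemma \ref{lem:order}, and take $\ell$ and $g$ from Lemma \ref{lem:layer}. Then $g=\widehat{Q_\ell\mu}$. We show that the outer part of $Q_\ell\mu$ can be moved inwards at a cost that is too small for Lemma \ref{lem:layer}.

Let $\eta$ be smooth and radial, with $\eta=0$ on $B/4$ and $\eta=1$ outside $B/2$. Set $\lambda:=\eta Q_\ell\mu$ and $u_\xi:=Q_\ell\chi_\xi$. Since $u_{t\xi}(y)=u_\xi(ty)$, we have
\begin{align*}
\hat\lambda(\xi)=\mu(\eta u_\xi),\qquad\xi\cdot\nabla\hat\lambda(\xi)=\mu(\eta\,y\cdot\nabla u_\xi).
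\end{align*}
In polar coordinates,
\begin{align*}
u_\xi(t\theta)=\sum_ip_i(\theta)\int p_i(\omega)\ee^{\ii t\omega\cdot\xi}\dd\sigma(\omega).
\end{align*}
The Fourier transform of a smooth density on the sphere is $O(\jx^{-(d-1)/2})$, see \cite[Chapter VIII, \S3]{SteinHA}. Each derivative in $t$ inserts a factor $\ii\omega\cdot\xi$. As $d\ge2$, it follows that
\begin{align*}
|\partial^\alpha u_\xi(y)|\le C_\alpha\jx^{|\alpha|-1/2},\qquad1/4\le|y|\le1.
\end{align*}
Now \eqref{eq:F1} gives $|\hat\lambda(\xi)|\le C\jx^{r-1/2}$ and $|\xi\cdot\nabla\hat\lambda(\xi)|\le C\jx^{r+1/2}$.

For $0<h\le1/4$, let $\lambda_h$ be the image of $\lambda$ under $y\mapsto(1-2h)y$, so that $\hat\lambda_h(\xi)=\hat\lambda((1-2h)\xi)$. The two bounds give $|\hat\lambda-\hat\lambda_h|\le C\jx^{r-1/2}\min\{1,h\jx\}$. With $\beta_j:=2^{2jr}\rho(\{2^j\le\jx<2^{j+1}\})$ we obtain
\begin{align*}
\|\hat\lambda-\hat\lambda_h\|^2\le Ch\sum_{j\ge0}\beta_j\min\{2^jh,(2^jh)^{-1}\}.
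\end{align*}
The minima have a bounded sum, and each of them tends to zero with $h$. Since $\beta_j\to0$ by Lemma \ref{lem:order}, the right-hand side is $o(h)$.

Finally, $Q_\ell\mu-\lambda+\lambda_h$ is supported in $(1-2h)B$. By Lemma \ref{lem:basic}, its transform $g-\hat\lambda+\hat\lambda_h$ belongs to $\cG((1-h)B)$. Hence $\dist(g,\cG((1-h)B))^2=o(h)$, which contradicts Lemma \ref{lem:layer} \emph{i)}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:noiseless}]
Suppose that the transfer inequality holds. Since $V=0$ on $T\cap S$, Theorem \ref{thm:rigid} gives $V=0$ on $T$. Fix $x\in T\setminus S$. By Theorem \ref{thm:converse} we have $\Y_x=Z_x=f'(Y)$ for some $f'\in F'$. Hence there is a distribution $\mu$ supported in $S$ such that $\chi_x=\hat\mu$ holds $\rho$-almost everywhere, and by continuity on $\supp\rho$.

\emph{i)} The real analytic function $\chi_x-\hat\mu$ vanishes on a set of positive Lebesgue measure, and hence everywhere. This gives $\mu=\delta_x$, which is impossible.

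\emph{ii)} The support of $\rho$ contains a centered sphere of some radius $R>0$. Let $b:=x/|x|$, let $b'\perp b$ be a unit vector, and set $\zeta(z):=R(b'\cos z+b\sin z)$. The entire function $(\chi_x-\hat\mu)\circ\zeta$ vanishes on $\R$, and hence on $\mathbb C$. For $z=-\ii t$ with $t>0$, the bound $|\mu(u)|\le C\|u\|_{C^N(B)}$ yields
\begin{align*}
\ee^{R|x|\sinh t}=|\hat\mu(\zeta(-\ii t))|\le C\ee^{Nt}\ee^{R\sinh t}.
\end{align*}
Since $|x|>1$, this is false for large $t$.
\end{proof}

The next proof treats each line through the origin of the frequency space as a one-dimensional problem, in the spirit of Matheron's turning bands \cite{Matheron}.

\begin{proof}[Proof of Theorem \ref{thm:universal}]
Take $\ell$, $g$, and $A^*$ from Lemma \ref{lem:layer}. The set $A^*$ lies in the convex hull of $Jn$ points $y_j\in B$. Let $h:=c_1n^{-2/(d-1)}$ with $c_1\le1/4$, and let
\begin{align*}
\Theta:=\{\theta:|\theta|=1,\ |y_j\cdot\theta|\le1-2h\text{ for all }j\}.
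\end{align*}
Each $y_j$ excludes at most two caps of measure at most $Ch^{(d-1)/2}$. For small $c_1$, inequality \eqref{eq:norming} therefore applies to $\Theta$. Let $\Lambda:L^2(\sigma)\to\cP_\ell$ be the operator of best approximation in $L^2(\Theta,\sigma)$. By \eqref{eq:norming}, $\Lambda$ is a well-defined projection of norm at most $\sqrt2$. It preserves parity because $\Theta=-\Theta$.

Let $G$ be a finite linear combination of the $\chi_y$ with $y\in A^*$, and define $\tilde G(t\theta):=\Lambda[G(t\,\cdot)](\theta)$ for $t\ge0$. Since $g=Q_\ell g$, integration in polar coordinates gives
\begin{align}\label{eq:fit}
\|g-\tilde G\|^2\le2\|g-G\|^2.
\end{align}

We claim that $\tilde G\in\cG((1-h)B)$. For $z\in\mathbb C$ write $\Lambda[G(z\,\cdot)]=\sum_iG_i(z)p_i$. The functions $G_i$ are entire. They involve only the values $G(z\theta)$ with $\theta\in\Theta$, and $|y\cdot\theta|\le1-2h$ for such $\theta$ and all $y\in A^*$. Hence
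\begin{align*}
|G_i(z)|\le C_G\,\ee^{(1-2h)|\im z|}.
\end{align*}
Expand $G(z\theta)=\sum_jz^jH_j(\theta)$ with homogeneous polynomials $H_j$ of degree $j$. The coefficient of $p_i$ in $\Lambda H_j$ vanishes if $j-\ell_i$ is odd, by parity. It also vanishes if $j<\ell_i$, since then $\Lambda H_j=H_j\perp p_i$. Thus $G_i(z)=z^{\ell_i}\Gamma_i(z^2)$ with entire $\Gamma_i$, and $\Gamma_i(z^2)$ obeys the same growth bound with another constant.

It follows that $\tilde G$ extends to the entire function $\sum_i\Gamma_i(\zeta\cdot\zeta)p_i(\zeta)$ on $\mathbb C^d$. If $z^2=\zeta\cdot\zeta$, then
\begin{align*}
2(\im z)^2=|\zeta\cdot\zeta|-\re(\zeta\cdot\zeta)\le2|\im\zeta|^2.
\end{align*}
Therefore $|\tilde G(\zeta)|\le C_G'(1+|\zeta|)^\ell\ee^{(1-2h)|\im\zeta|}$. By the Paley--Wiener--Schwartz theorem \cite[Theorem 7.3.1]{Hormander}, an entire function with this bound is the transform of a distribution supported in $(1-2h)B$. Moreover, $\tilde G\in L^2(\rho)$ by \eqref{eq:fit}, so Lemma \ref{lem:basic} proves the claim.

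Taking the infimum over $G$ in \eqref{eq:fit} and using both parts of Lemma \ref{lem:layer}, we conclude that $ch\le2\dist(g,\cG(A^*))^2\le C\eps(A)$.
\end{proof}

Under Assumption H, the map
\begin{align*}
w\mapsto u_w,\qquad u_w(y):=\langle w,\chi_y\rangle,
\end{align*}
is an isomorphism from $L^2(\rho)$ onto $H^s:=H^s(\R^d)$. Indeed, $\hat u_w$ is $(2\pi)^dw$ times the density of $\rho$. We have $w\perp\cG(A)$ if and only if $u_w=0$ on $A$. For radial $\rho$, the map commutes with $Q_\ell$.

We call a smooth function $m$ an \emph{$h$-cutoff} if $|\partial^\alpha m|\le C_\alpha h^{-|\alpha|}$ for all $\alpha$. For $h\le1/4$, we fix a radial $h$-cutoff $\eta_h$ with values in $[0,1]$ that equals $1$ for $\bigl||y|-1\bigr|\le h$ and $0$ for $\bigl||y|-1\bigr|\ge2h$. The following estimates are of standard type, and \emph{iii)} is a version of the zeros lemma of \cite{NWW}.

\begin{lemma}\label{lem:sobolev}
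Let $s>d/2$, $u\in H^s$, and $0<h\le1$.
\begin{enumerate}
\item Every $h$-cutoff $m$ satisfies $\|mu\|_{H^s}\le C\bigl(\|u\|_{H^s}+h^{-s}\|u\|_{L^2(\supp m+hB)}\bigr)$.
\item Let $N\ge1$ be an integer, $1/2\le R\le1$, and $0<t\le1/(16N)$. If $u=0$ on $RB$, then
\begin{align*}
\|u\|_{L^2((R+t)B)}\le C\sup_{|z|\le4t}\|D_z^Nu\|_{L^2(\R^d)}.
\end{align*}
\item There is a $K=K(d,s)\ge3$ with the following property. If $\Sigma$ is a union of balls of radius $Kh$ and every point of $\Sigma$ is within distance $h$ of a zero of $u$, then
\begin{align*}
\|u\|_{L^2(\Sigma+KhB)}\le Ch^s\|u\|_{H^s},\qquad\sup_\Sigma|u|\le Ch^{s-d/2}\|u\|_{H^s}.
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{i)} Let $\|u\|_{s,h}^2:=\int(h^{-2}+|\xi|^2)^s|\hat u|^2\dd\xi$. This norm dominates that of $H^s$. By rescaling, multiplication by $m$ is bounded for it, uniformly in $h$. Choose $\psi\in C_c^\infty(\R^d)$ supported in $B$ with $1-\hat\psi(\xi)=O(|\xi|^s)$. Then $\|u-\psi_h*u\|_{s,h}\le C\|u\|_{H^s}$. Let $u_0$ equal $u$ on $\supp m+hB$ and $0$ elsewhere. Then $m(\psi_h*u)=m(\psi_h*u_0)$ and $\|\psi_h*u_0\|_{s,h}\le Ch^{-s}\|u_0\|_{L^2}$. Adding the two contributions gives \emph{i)}.

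\emph{ii)} Choose finitely many unit vectors $b$ such that every $y$ satisfies $y\cdot b\ge|y|/2$ for one of them. For such a pair with $R\le|y|\le R+t$, and for $4t\le\tau\le1/4$, we have
\begin{align*}
|y-\tau b|^2\le|y|^2-\tau|y|/2\le(|y|-\tau/4)^2\le R^2.
\end{align*}
With $z:=-4tb$, the function $u$ thus vanishes at $y+z,\dots,y+Nz$. Hence $|u(y)|=|D_z^Nu(y)|$, and we integrate over $y$.

\emph{iii)} Let $|\cdot|_s$ denote the Sobolev--Slobodeckij seminorm. By the Bramble--Hilbert lemma \cite{DS} and the Sobolev embedding, there is a polynomial $p$ of degree less than $s$ with $\|u-p\|_{C(3B)}\le C|u|_{s,3B}$. Suppose that every point of $B$ is within $1/K$ of a zero of $u$. Then
\begin{align*}
\|p\|_{C(B)}\le C|u|_{s,3B}+K^{-1}\|\nabla p\|_{C(2B)}.
\end{align*}
All norms on these polynomials are equivalent, so the last term can be absorbed for large $K$. We obtain $\|u\|_{C(3B)}\le C|u|_{s,3B}$.

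Now take a maximal $Kh$-separated subset of the centers of the balls that form $\Sigma$. The balls of radius $3Kh$ around these points cover $\Sigma+KhB$ with bounded overlap. On each such ball $B'$, rescaling gives $\|u\|_{C(B')}\le Ch^{s-d/2}|u|_{s,B'}$. This is the second bound, and summing the squared $L^2$-norms gives the first.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sobolev}]
Take $\ell$, $g$, and $A^*$ from Lemma \ref{lem:layer}, and let $w:=g-P_{(1-h)B}g$. Then $Q_\ell w=w$ and $\langle w,g\rangle=\|w\|^2\ge ch$. The function $u:=u_w$ vanishes on $(1-h)B$ and has the form $u(t\theta)=\sum_iu_i(t)p_i(\theta)$. We modify $u$ so that it vanishes on $A^*$, without changing its harmonics of degree at most $\ell$ in $B$.

The set $\Xi:=\{y/|y|:y\in A^*,\ |y|>1-h\}$ is covered by $Jn$ balls of radius $2h$. Mollifying the indicator of $\{\dist(\cdot,\Xi)>h\}$ at scale $h$ gives an $h$-cutoff $\kappa$ with values in $[0,1]$. It vanishes on $\Xi$ and equals $1$ outside $Jn$ balls of radius $4h$. Hence
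\begin{align*}
\sigma(\{\kappa\ne1\})\le CJnh^{d-1}=CJc_0^{d-1}.
\end{align*}
For small $c_0$, inequality \eqref{eq:norming} shows that the matrix $(\int\kappa p_ip_j\dd\sigma)_{i,j}$ has its eigenvalues in $[1/2,1]$. So there are $\tilde p_i\in\cP_\ell$ with $\|\tilde p_i\|_{L^2(\sigma)}\le2$ and $\int\kappa\tilde p_ip_j\dd\sigma=\delta_{ij}$. Define
\begin{align*}
\tilde u(t\theta):=\eta_h(t\theta)\,\kappa(\theta)\sum_iu_i(t)\tilde p_i(\theta).
\end{align*}
Then $\tilde u=0$ on $A^*$. Moreover, $Q_\ell\tilde u=\eta_hu$, which equals $u$ on $B$.

To estimate the norm of $\tilde u$, note that $u_i(t)=\int p_i(O\theta)u(tO\theta)\dd O$ for every unit vector $\theta$. Therefore
\begin{align*}
\tilde u=\int_{\mathrm O(d)}m_O\,u(O\,\cdot)\dd O,\qquad m_O(t\theta):=\eta_h(t\theta)\kappa(\theta)\sum_i\tilde p_i(\theta)p_i(O\theta).
\end{align*}
The $m_O$ are $h$-cutoffs with uniform constants, supported in $(1+2h)B$. Fix an integer $N\ge s$, so that $\|D_z^Nu\|_{L^2}\le C|z|^s\|u\|_{H^s}$. For small $c_0$, Lemma \ref{lem:sobolev} \emph{ii)} with $R=1-h$ and $t=4h$ gives $\|u\|_{L^2((1+3h)B)}\le Ch^s\|u\|_{H^s}$. The same holds for every $u(O\,\cdot)$. Lemma \ref{lem:sobolev} \emph{i)} and Minkowski's inequality now yield $\|\tilde u\|_{H^s}\le C\|u\|_{H^s}$.

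Thus $\tilde u=u_{\tilde w}$ with $\|\tilde w\|\le C\|w\|$, $\tilde w\perp\cG(A^*)$, and $Q_\ell\tilde w-w\perp\cG(B)$. Since $g=Q_\ell g\in\cG(B)$, we find
\begin{align*}
\|w\|^2=\langle Q_\ell\tilde w,g\rangle=\langle\tilde w,g\rangle\le C\|w\|\dist(g,\cG(A^*)).
\end{align*}
Together with Lemma \ref{lem:layer} \emph{ii)}, this gives $ch\le\|w\|^2\le C\eps(A)$.
\end{proof}

The quasi-uniformity of greedy points goes back to \cite{WenzelSH}. We include a short argument that covers all $s>d/2$.

\begin{lemma}\label{lem:greedy}
Let Assumptions S and H hold with $S=B$, and let $(A_n)$ be a weak $P$-greedy sequence. Then $\sigma_n\asymp n^{-\nu/d}$, the fill distance $h_n:=\max_{y\in B}\dist(y,A_n)$ satisfies $h_n\asymp n^{-1/d}$, and distinct points of $A_n$ have distance at least $cn^{-1/d}$.
\end{lemma}

\begin{proof}
Under Assumption H, the bound $\sigma_n\le Cn^{-\nu/d}$ holds on every compact Lipschitz domain by \cite[Theorem 7]{WenzelSH}. There is a smooth bump of height one and radius $h_n$ that is centered in $B$, vanishes on $A_n$, and has $H^s$-norm at most $Ch_n^{-\nu}$. Hence $\sigma_n\ge ch_n^\nu$. A comparison of volumes gives $h_n\ge cn^{-1/d}$. This proves the first two claims.

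By the selection rule, there is a $u=u_w$ with $\|w\|=1$ that vanishes on $A_n$ and satisfies $|u(y_{n+1})|\ge\gamma\sigma_n$. It also satisfies $\|u\|_{C(B)}\le\sigma_n$. Extend $u|_B$ by an operator that is bounded for both $L^\infty$ and $H^s$, such as Stein's extension operator. The $j$-th Littlewood--Paley block of the extension is bounded by $C\min\{\sigma_n,2^{-j\nu}\}$. For a fixed $0<\beta<\min\{1,\nu\}$, the $\beta$-H\"older seminorm of $u$ on $B$ is therefore at most $C\sigma_n^{1-\beta/\nu}$. Hence
\begin{align*}
\gamma\sigma_n\le C\sigma_n^{1-\beta/\nu}\dist(y_{n+1},A_n)^\beta,
\end{align*}
which gives $\dist(y_{n+1},A_n)\ge c\sigma_n^{1/\nu}\ge cn^{-1/d}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:greedy}]
By Lemma \ref{lem:greedy}, the set $A_n$ is $q$-separated with $q=cn^{-1/d}\le1$. Comparing volumes shows that $A_n\setminus(1-q)B$ has at most $n':=\lceil C_1q^{1-d}\rceil$ points, where $C_1\ge1$. Since $c_0(n')^{-1/(d-1)}\le q$, Theorem \ref{thm:sobolev} applies with $n'$ in place of $n$. It gives $\eps(A_n)\ge cq$.
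\end{proof}

For the upper bounds we need half a derivative of additional regularity. The idea of obtaining it from translations is due to Savar\'e \cite{Savare}, see also \cite{BN} for the fractional Laplacian.

\begin{lemma}\label{lem:regular}
In the setting of Theorem \ref{thm:matern}, let $g_x:=P_B\chi_x$, $v_x:=u_{\chi_x-g_x}$, and $V_R(x):=\dist(\chi_x,\cG(RB))^2$. The following hold uniformly in $x\in T$.
\begin{enumerate}
\item $|V_R(x)-V_1(x)|\le C|R-1|$ for $1/2\le R\le2$.
\item $\int_{\jx\ge R}(|g_x|^2+|\chi_x-g_x|^2)\dd\rho\le C/R$ for $R\ge1$.
\item $\|v_x\|_{L^2((1+t)B)}\le Ct^{s+1/2}$ for $t>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\nu>1$, we have $\int|\xi|^2\dd\rho<\infty$, and thus $\|\chi_x-\chi_{x'}\|\le C|x-x'|$.

\emph{i)} The dilation $w\mapsto w(R\,\cdot)$ maps $\chi_y$ to $\chi_{Ry}$. It changes squared norms by a factor $1+O(|R-1|)$, because $R^{-d}\langle\xi/R\rangle^{-2s}\jx^{2s}=1+O(|R-1|)$ uniformly in $\xi$. Hence $|V_R(Rx)-V_1(x)|\le C|R-1|$. Replacing $Rx$ by $x$ costs another $C|R-1|$.

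\emph{ii)} Let $|z|=t\le1/2$. Both $B$ and $B+z$ lie between $(1-t)B$ and $(1+t)B$. Comparing both projections with $P_{(1+t)B}\chi_x$ gives
\begin{align*}
\|P_{B+z}\chi_x-g_x\|\le2\bigl(V_{1-t}(x)-V_{1+t}(x)\bigr)^{1/2}\le C\sqrt t.
\end{align*}
As $\chi_zg_x=P_{B+z}\chi_{x+z}$, we obtain $\|(\chi_z-1)g_x\|^2\le C|z|$. For $|z|>1/2$ this bound is trivial. Now use Lemma \ref{lem:basic} \emph{ii)} and $\rho(\{\jx\ge R\})\le CR^{-2}$.

\emph{iii)} For an integer $N>s+1/2$, Plancherel's theorem and \emph{ii)} give
\begin{align*}
\|D_z^Nv_x\|_{L^2}^2\le C\sum_{j\ge0}\min\{1,2^j|z|\}^{2N}2^{-j(2s+1)}\le C|z|^{2s+1}.
\end{align*}
Since $v_x=0$ on $B$, Lemma \ref{lem:sobolev} \emph{ii)} proves the claim for $t\le1/(16N)$. For larger $t$ we use $\|v_x\|_{L^2}\le C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:matern}]
We have $V=0$ on $B$, and $V>0$ outside $B$ because $H^s$ contains all smooth bumps. The lower bounds thus follow from Corollary \ref{cor:greedy} and Theorems \ref{thm:sobolev} and \ref{thm:universal}. The rate for $Y$ is contained in Lemma \ref{lem:greedy}. It remains to prove the upper bounds, and it suffices to do so for large $n$.

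Define a functional on $H^s$ by $L_xu_w:=\langle w,g_x\rangle$. It depends only on $u_w|_B$. By duality, $\eps(A)\le Ch$ follows once we show
\begin{align}\label{eq:goal}
|L_xu|\le C\sqrt h\qquad\text{whenever }x\in T,\ \|u\|_{H^s}\le1,\ u|_A=0.
\end{align}
On $\{2^j\le\jx<2^{j+1}\}$, the norm of $g_x$ is at most $C2^{-j/2}$ by Lemma \ref{lem:regular}, and that of $w$ is at most $C\min\{2^{js}\|u_w\|_{L^2},\|u_w\|_{H^s}\}$. We sum over $j$, using the first entry of the minimum when $2^j\le1/h$. This gives $|L_xu|\le C\sqrt h\,(\|u\|_{H^s}+h^{-s}\|u\|_{L^2})$ for all $u\in H^s$. By Lemma \ref{lem:sobolev} \emph{i)}, every $h$-cutoff $m$ therefore satisfies
\begin{align}\label{eq:local}
|L_x(mu)|\le C\sqrt h\,\bigl(\|u\|_{H^s}+h^{-s}\|u\|_{L^2(\supp m+hB)}\bigr).
\end{align}

\emph{i)} Let $h:=h_n$, and let $m$ be an $h$-cutoff that equals $1$ on $B$ and is supported in $(1+h)B$. Then $L_xu=L_x(mu)$. Lemma \ref{lem:sobolev} \emph{iii)} with $\Sigma=B$ and \eqref{eq:local} give \eqref{eq:goal} for $A=A_n$. Hence $\eps(A_n)\le Ch_n\le Cn^{-1/d}$.

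\emph{ii)} Let $h$ be a small negative power of two. For $t\in\{h,2h,4h,\dots,1/2\}$ set
\begin{align*}
\delta_t:=h^{1/3}t^{2/3}\le t,\qquad\Sigma_t:=\{y\in B:|y|\ge1-2Kt\}.
\end{align*}
For small $h$, each $\Sigma_t$ is a union of balls of radius $K\delta_t$. Let $A$ consist of a maximal $\delta_t$-separated subset of $\Sigma_t$ for each $t$, together with a maximal $\sqrt h$-separated subset of $B$. Since $d\ge2$,
\begin{align*}
|A|\le Ch^{-d/2}+C\sum_tt\delta_t^{-d}=Ch^{-d/2}+Ch^{1-d}\sum_t(t/h)^{1-2d/3}\le Ch^{1-d}.
\end{align*}
It therefore suffices to prove \eqref{eq:goal} for this set. For $u$ as in \eqref{eq:goal}, Lemma \ref{lem:sobolev} \emph{iii)} gives
\begin{align}\label{eq:zeros}
\|u\|_{L^2(\Sigma_t+K\delta_tB)}\le C\delta_t^s,\qquad\|u\|_{C(B)}\le Ch^{\nu/2}\le C\sqrt h.
\end{align}
If $x\in B$, then $L_xu=u(x)$, and \eqref{eq:goal} follows.

Let $x\in T\setminus B$. On $B$ we have $u=\eta_hu+u^\circ$, where $u^\circ:=\mathbf 1_B(1-\eta_h)u\in H^s$ is supported in $(1-h)B$. By \eqref{eq:local} and \eqref{eq:zeros} with $t=h$, we have $|L_x(\eta_hu)|\le C\sqrt h$.

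Write $u^\circ=u_w$. Since $u^\circ(x)=0$, we have $L_xu^\circ=-\langle w,\chi_x-g_x\rangle$. This is a constant multiple of the pairing of $u^\circ$ with $(1-\Delta)^sv_x$. Away from the origin, the convolution kernel $\Gamma$ of $(1-\Delta)^s$ is a smooth function with $|\Gamma(z)|\le C|z|^{-d-2s}$, see \cite[Chapter VI, \S4]{SteinHA}. The supports of $u^\circ$ and $v_x$ have positive distance, so
\begin{align*}
|L_xu^\circ|\le C\int|u^\circ|\,\bigl(|\Gamma|*|v_x|\bigr)\dd y.
\end{align*}
Split $v_x$ into its parts on $\{1<|z|\le1+t\}$, numbered $j=0$, and on $\{1+2^{j-1}t<|z|\le1+2^jt\}$ for $j\ge1$. The $j$-th part has distance at least $2^{j-1}t$ from $(1-t)B$. Young's inequality and Lemma \ref{lem:regular} \emph{iii)} give
\begin{align*}
\bigl\||\Gamma|*|v_x|\bigr\|_{L^2((1-t)B)}\le C\sum_{j\ge0}(2^jt)^{-2s}(2^jt)^{s+1/2}\le Ct^{1/2-s}.
\end{align*}
The layers $\{1-2t\le|y|\le1-t\}\subseteq\Sigma_t$ cover the support of $u^\circ$. By \eqref{eq:zeros} and $s>2$, we conclude that
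\begin{align*}
|L_xu^\circ|\le C\sum_t\delta_t^s\,t^{1/2-s}=C\sqrt h\sum_t(t/h)^{1/2-s/3}\le C\sqrt h.
\end{align*}

\emph{iii)} Choose $n$ points on the sphere such that every unit vector is within $\delta\le Cn^{-1/(d-1)}$ of one of them. The support function of their convex hull $A$ is at least $1-\delta^2/2$ on the sphere, so $A\supseteq(1-\delta^2/2)B$. Lemma \ref{lem:regular} \emph{i)} gives $\eps(A)\le C\delta^2$.

\emph{iv)} Apply Lemma \ref{lem:sobolev} \emph{iii)} to a ball containing $T$. This gives points $x_1,\dots,x_n\in\R^d$ such that every $\chi_x$ with $x\in T$ is within $Cn^{-\nu/d}$ of the span of the $\chi_{x_j}$. Applying $P_B$ shows that $Z_x$ is within the same distance of the span of the variables $\Ex(\X_{x_j}|Y)\in G_Y$. We replace an orthonormal basis of this span by sufficiently close variables of the form $f'(Y)$. As the $Z_x$ are bounded in $L^2$, this increases the distances by at most $n^{-\nu/d}$.
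\end{proof}

\section{Additional Examples}\label{sec:additional}

Theorems \ref{thm:rigid}, \ref{thm:universal}, and \ref{thm:sobolev} do not require $\X=\Y$. They therefore cover isotropic versions of the indirect and noisy observations in \cite[Section 6]{WSH}.

\begin{example}
Let $\Y=L\X+\mathsf N$, where $L$ is, for instance, a polynomial in the Laplacian or a radial convolution, and $\mathsf N$ is an independent stationary isotropic noise field. Suppose that Assumptions I and H hold and that $\X$ and $\Y$ are not independent, that is, $a\ne0$. For a fixed $m\in C_c^\infty(\R^d)$ that equals $1$ on $B$, we have
\begin{align*}
c\,|u_a(-x)|\le\|P_B(a\chi_x)\|\le C\|m\,u_a(\cdot-x)\|_{H^s}.
\end{align*}
The left-hand side does not vanish identically. The right-hand side tends to zero as $|x|\to\infty$, since $C_c^\infty(\R^d)$ is dense in $H^s$. Hence $V$ is non-constant on every sufficiently large centered ball $T$. For these targets the transfer inequality fails, and Theorem \ref{thm:sobolev} and Corollary \ref{cor:greedy} apply.
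\end{example}

The case of a constant variance does occur with noise, so it cannot be removed from Theorem \ref{thm:rigid}.

\begin{example}
Let $\Y=\X+\mathsf N$, where $\mathsf N$ is an independent copy of $\X$, and let $T=S$. Then $Z=Y/2$, Assumption M holds, and $V$ equals $\Ex\X_0^2/2$ on all of $T$.
\end{example}

\end{document}
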